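# Limits of semi-local estimation from group testing data with clustered or conditioned covariates

Claude

*Autonomous unpublished manuscript*

The semi-local likelihood estimator of Wang, Zhou and Kulasekera needs the prevalence curve to be smooth only near the point of interest, yet it uses every group with one member there. We determine when this advantage survives if covariates within a group may be slightly dependent, or if accuracy is required conditionally on the covariates. Group sizes are bounded, covariate densities are bounded above and below, and the prevalence is bounded away from 0 and 1. Let the curve be $\alpha$-Hölder, with bounded second derivative on an interval $I$. For $\alpha<2/5$, the smallest variance of a regular estimator is exactly the one obtained from the groups lying entirely in $I$. For $\alpha>2/5$, the other groups contribute in full. If smoothness of order $s\ge1$ is assumed only at the point, in dimension $d$, and a positive fraction of the groups have the smallest size $n\ge2$, then the minimax exponent is the median of $s/(2s+nd)$, $\alpha/d$ and $s/(2s+d)$.

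**Keywords:** group testing; conditional inference; information bound; minimax lower bound

**AMS Subject Classifications:** 62G05; 62G20; 62C20

## 1. Introduction

In a group testing study, specimens from several individuals are combined and assayed once. We observe $Y_j^*=\max_{i\le n_j}Y_{ij}$ for groups $j=1,\dots,J$, together with the covariates $X_{ij}$ of all $N=\sum_jn_j$ individuals. The aim is to estimate $p(x)=P[Y=1\mid X=x]$.

Delaigle and Meister (2011) gave a moment estimator for randomly formed groups, and Delaigle and Hall (2012) treated homogeneous groups. Wang, Zhou, and Kulasekera (2013), hereafter WZK, considered local likelihood. Their Remark 1 rejects the product kernel, which discards a group unless all its members are near $x$ and so converges at a multivariate rate. They instead integrate out the covariates that fall outside a window around $x$. The resulting semi-local estimator has the univariate rate and requires no smoothness away from $x$.

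Their analysis takes the covariates to be independent and averages over them. However, they motivate unequal group sizes by natural clusters, such as school classes, whose covariates need not be independent. Moreover, all covariates are observed, so one may want guarantees that hold given their values. In this paper, we ask whether any estimator retains the advantage of the semi-local method under either requirement.

For curves that are rough enough away from $x$, none does. Under a local condition like that of WZK, Theorem 2.1 gives the exact variance bound for regular estimators. Below Hölder order $2/5$, a group with even one member outside the smooth interval adds nothing to the information. Under smoothness at $x$ alone, Theorem 2.2 gives the minimax exponent. For the roughest curves it is the exponent of the rejected product kernel. To our knowledge these bounds are new.

The closest results concern other models. Robins and Ritov (1997) showed that averaging over a design can achieve what conditional procedures cannot. For treatment effects, Armstrong and Kolesár (2021) found the smoothness needed for conditional root-$N$ inference. They compared it with the bounds of Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), whose idea of perturbing design and regression together we also use. For additive models, Wahl (2014, Corollaries 3 and 4) showed that a nuisance component of smoothness $\alpha$ is harmless when $\alpha/d>s/(2s+d)$; see also van de Geer and Muro (2014). Our estimator adapts his device of fitting a very large model and then smoothing. Aronow and Lopatto (2026) study rough random designs in variance estimation. Group testing differs from these problems in having no separate nuisance function, since one curve acts on every member of a group. This is why the group size enters our bounds.

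Section 2 states the results, Section 3 evaluates the variance bound, and Section 4 lists what remains open. Conditions and complete proofs are in the appendices.

## 2. Lower bounds and their attainment

Let the covariates lie in $\mathcal X=[-1/2,1/2]^d$ and take $x=0$. Write $q=1-p$, $g=\log q$, $\mathbf X_j=(X_{1j},\dots,X_{n_jj})$ and $X=(\mathbf X_1,\dots,\mathbf X_J)$. Given $X$, the responses are independent, with
$$P[Y_j^*=0\mid X]=\exp S_j(g),\qquad S_j(g)=\sum_{i=1}^{n_j}g(X_{ij}).$$
The $\mathbf X_j$ are independent, and a group of size $k$ has a symmetric joint density $f_k$. We call $f=(f_k)$ the design. The Fisher information for $S_j(g)$ is $\omega_g(\mathbf X_j)$, where
$$\omega_g(t_1,\dots,t_k)=\frac{\prod_iq(t_i)}{1-\prod_iq(t_i)}.$$

We first describe an estimator. Divide a cube $A\subseteq\mathcal X$ into $M$ equal cells, and identify step functions with vectors in $\mathbb R^M$. If group $j$ lies entirely in $A$, let $\xi_j$ count its members in each cell; otherwise put $\xi_j=0$. Given a pilot step function $\tilde g$, weights $\omega_j=\omega(\mathbf X_j)$ and a block of $J'$ groups, define
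$$G=\frac M{J'}\sum_j\omega_j\xi_j\xi_j^\top,\qquad
\hat g=\tilde g+G^{-1}\frac M{J'}\sum_j\omega_j\xi_j\{(1-Y_j^*)e^{-\xi_j^\top\tilde g}-1\},\tag{1}$$
with sums over the block. Our estimator is $\int K_h\hat g$, where $K_h=h^{-d}K(\cdot/h)$ and $M$ is nearly as large as $N$. The pilot and weights are specified in Appendices 4 and 5.

For the first theorem, $d=1$ and $h\asymp N^{-1/5}$. The class $\mathcal G$ consists of curves that are $\alpha$-Hölder on $\mathcal X$ and have two bounded derivatives on a fixed interval $I=[-r,r]$. We centre estimators at $\theta_h(g)=\int K_hg$. For fixed $g$ this equals
$$g(0)+\tfrac12h^2g''(0)\int t^2K(t)\,dt+o(h^2),$$
which is the centring of WZK.

Fix a model $(f^0,g_0)$. We consider two ways in which the limit
$$\sqrt{Nh}\{\hat\theta-\theta_h(g)\}\to_dN(0,V)\tag{2}$$
can be locally uniform.

* The estimator is *cluster regular* if (2) holds along every sequence of designs and of curves in $\mathcal G$ that converge uniformly to $f^0$ and $g_0$.
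* It is *conditionally regular* if the following holds under $f^0$ for every $\eta_N\to0$. The bounded Lipschitz distance between $N(0,V)$ and the law of the left side given $X$, maximised over $g\in\mathcal G$ with $\|g-g_0\|_\infty\le\eta_N$, tends to zero in probability.

Let $\gamma_k$ be the limiting proportion of individuals in groups of size $k$. The information in the groups lying entirely in $A$ is
$$\mathcal I(A)=\sum_k\gamma_k\int_{A^{k-1}}(\omega_{g_0}f_k^0)(0,t_2,\dots,t_k)\,dt_2\cdots dt_k,$$
with no integration when $k=1$.

**THEOREM 2.1** *Assume conditions 1–4 in Appendix 1. Put $A=I$ if $\alpha<2/5$, and $A=\mathcal X$ if $\alpha>2/5$. Every estimator that is cluster regular or conditionally regular has*
$$V\ge\frac{\int K^2}{\mathcal I(A)}.$$
*An estimator of the form (1), which does not depend on $(f^0,g_0)$, is regular in both senses and attains equality.*

For the second theorem, $d$ is arbitrary. The class $\mathcal G'$ consists of curves that are $\alpha$-Hölder on $\mathcal X$ and smooth of order $s$ at the single point $0$. Fix any $\rho>0$. Let $\mathcal F$ contain the designs with $|\log f_k|\le\rho$ for all $k$, and let $\mathcal F_{\rm ind}\subset\mathcal F$ contain those with independent, identically distributed covariates. Define
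$$\mathcal R_{\rm cl}=\inf_{\hat p}\sup_{f\in\mathcal F}\sup_{g\in\mathcal G'}E_{f,g}|\hat p-p(0)|,\qquad
\mathcal R_{\rm con}(f)=\inf_{\hat p}E_f\sup_{g\in\mathcal G'}E_g\big[|\hat p-p(0)|\,\big|\,X\big].$$
Define $\mathcal R_{\rm ind}$ in the same way as $\mathcal R_{\rm cl}$, with $\mathcal F_{\rm ind}$ in place of $\mathcal F$.

**THEOREM 2.2** *Assume conditions 1, 2, 5 and 6, and let*
$$\kappa=\operatorname{median}\Big\{\frac s{2s+nd},\ \frac\alpha d,\ \frac s{2s+d}\Big\}.$$
*Then $\mathcal R_{\rm ind}\asymp N^{-s/(2s+d)}$, whereas*
$$\mathcal R_{\rm cl}=N^{-\kappa+o(1)},\qquad\mathcal R_{\rm con}(f)=N^{-\kappa+o(1)}\quad\text{for every }f\in\mathcal F.$$
*If $\alpha/d>s/(2s+d)$, both risks have exact order $N^{-\kappa}$. If $\alpha/d<s/(2s+nd)$, then $\mathcal R_{\rm con}(f)\asymp N^{-\kappa}$, and a local polynomial estimator with a product kernel attains this order.*

The variance bound is explicit in the simplest model.

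**COROLLARY 2.3** *Under the conditions of Theorem 2.1, let all groups have size $n$, let $f^0$ be uniform, and let $g_0=\log q_0$ be constant. Put $V_*=(q_0^{-n}-1)\int K^2$. The smallest variance of a cluster regular or conditionally regular estimator is*
$$(2r)^{1-n}V_*\quad\text{if }\alpha<2/5,\qquad\qquad V_*\quad\text{if }\alpha>2/5.$$
*If the design is held at $f^0$ and (2) is required only unconditionally, along all sequences in $\mathcal G$ converging uniformly to $g_0$, then $V_*$ is attainable for every $\alpha$.*

*Remark 1* The lower bounds rest on two constructions. First, a change in the risk of one member can be hidden by a narrow opposite change at the covariate of a partner. That change may disturb a second group, which is repaired in the same way, and so on. With widths slightly below $N^{-1/d}$ the repairs terminate, and essentially only the groups with no distant member retain any signal.

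The resulting curve depends on $X$, so it says nothing about unconditional risk. The second construction produces a latent vector $Z$, given which the groups are independent with almost the original densities. The posterior mean of a curve built from $Z$ reproduces all the repairs, and the posterior is exactly Gaussian, so its fluctuations cancel by reflection.

## 3. Numerical illustration

Table 1 gives $\mathcal I(\mathcal X)/\mathcal I(I)$ for a constant curve, uniform covariates and the four grouping schemes simulated by WZK. This is the factor by which the optimal variance rises when $\alpha$ falls below $2/5$. For equal sizes it is $(2r)^{1-n}$. For sizes equally frequent on $\{1,\dots,\bar n\}$, we have $\mathcal I(A)\propto\sum_kk|A|^{k-1}q_0^k/(1-q_0^k)$. For these we report the low-prevalence limit of the ratio, which is $\bar n(1-2r)/\{1-(2r)^{\bar n}\}$.

Table 1. Variance inflation factors.

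| Share of population in $I$ | $n_j=5$ | $n_j=10$ | $n_j$ in 1–5 | $n_j$ in 1–10 |
|---|---|---|---|---|
| 0.8 | 2.44 | 7.45 | 1.49 | 2.24 |
| 0.5 | 16 | 512 | 2.58 | 5.00 |

Unequal sizes limit the loss because small groups often lie entirely in $I$.

## 4. Discussion

Averaging over independent partners is essential to the semi-local method when the curve is rough away from $x$. The conditional bounds hold even for independent uniform covariates, and the cluster bounds use only densities that converge uniformly to the reference density.

We have not settled the case $\alpha=2/5$ of Theorem 2.1, or the $N^{o(1)}$ factors in Theorem 2.2. The least favourable cluster densities oscillate rapidly, so smoothness assumptions on the joint density may improve the cluster bounds. They cannot improve the conditional ones.

## References

- Armstrong, T.B., and Kolesár, M. (2021), 'Finite-Sample Optimal Estimation and Inference on Average Treatment Effects under Unconfoundedness', *Econometrica*, 89, 1141–1177.
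- Aronow, P.M., and Lopatto, P. (2026), 'Nearly-Minimax Variance Estimation under Rough Random Design', arXiv:2607.13170.
- Delaigle, A., and Hall, P. (2012), 'Nonparametric Regression with Homogeneous Group Testing Data', *Annals of Statistics*, 40, 131–158.
- Delaigle, A., and Meister, A. (2011), 'Nonparametric Regression Analysis for Group Testing Data', *Journal of the American Statistical Association*, 106, 640–650.
- Posner, E.C. (1975), 'Random Coding Strategies for Minimum Entropy', *IEEE Transactions on Information Theory*, 21, 388–391.
- Robins, J.M., and Ritov, Y. (1997), 'Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-parametric Models', *Statistics in Medicine*, 16, 285–319.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), 'Semiparametric Minimax Rates', *Electronic Journal of Statistics*, 3, 1305–1321.
- Tropp, J.A. (2012), 'User-Friendly Tail Bounds for Sums of Random Matrices', *Foundations of Computational Mathematics*, 12, 389–434.
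- van de Geer, S., and Muro, A. (2014), 'The Additive Model with Different Smoothness for the Components', arXiv:1405.6584.
- Wahl, M. (2014), 'A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components', arXiv:1403.1088.
- Wang, D., Zhou, H., and Kulasekera, K.B. (2013), 'A Semi-local Likelihood Regression Estimator of the Proportion Based on Group Testing Data', *Journal of Nonparametric Statistics*, 25, 209–221.

## Appendix 1. Regularity conditions

Fix $L\ge2$ and $0\le\alpha\le1$.

1. The group sizes are nonrandom and satisfy $n\le n_j\le\bar n$, for fixed integers $1\le n\le\bar n$.
2. On $\mathcal X$, $-L\le g\le-1/L$ and $|g(t)-g(t')|\le L|t-t'|^\alpha$. The second requirement is void when $\alpha=0$.
3. We have $d=1$, and $g$ is twice differentiable on $I=[-r,r]$ with $|g'|,|g''|\le L$ there. Here $0<r<1/2$ is fixed.
4. With $J_k$ the number of groups of size $k$, $kJ_k/N\to\gamma_k$. The kernel $K$ is a continuous symmetric density supported on $[-1,1]$, and $h\asymp N^{-1/5}$. Each $f_k^0$ is continuous and positive on $\mathcal X^k$. The curve $g_0$ satisfies conditions 2 and 3 with a constant smaller than $L$.
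5. For a fixed $s\ge1$, there is a polynomial $\Pi$ of degree less than $s$, with coefficients bounded by $L$, such that $|g(t)-\Pi(t)|\le L|t|^s$ on $\mathcal X$.
6. We have $n\ge2$ and $\liminf J_n/J>0$.

The class $\mathcal G$ is defined by conditions 2 and 3, and $\mathcal G'$ by conditions 2 and 5.

## Appendix 2. Notation

For covariates, $|t|$ is the maximum norm and $B_r=\{|t|\le r\}$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm or maximum absolute row sum. Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, including $\delta$ below, but not on $N$. Statements hold for all large $N$. Outer expectations are understood where a supremum is not measurable.

Besides the inequalities of Hoeffding and Pinsker, we use two published facts.

* The Kullback–Leibler divergence, written KL, between laws on $\mathbb R$ is jointly lower semicontinuous under weak convergence (Posner 1975).
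* If $W_j$ are independent centred symmetric $M\times M$ matrices with $\|W_j\|\le a$ and $\|\sum EW_j^2\|\le v$, then $P(\|\sum W_j\|\ge t)\le2M\exp\{-t^2/(2v+2at/3)\}$ (Tropp 2012).

## Appendix 3. Least favourable curves

Fix $\delta\in(0,1)$, an integer $m>1/\delta$ and a bounded positive design $f^0$. Put $w=N^{-(1+\delta)/d}$. Let $0<h\le r<1/2$, possibly depending on $N$, satisfy
$$\Lambda:=Nh^dr^{(n-1)d}\to\infty.$$
In particular $w=o(h)$. Let $\psi=\psi_0(\cdot/h)$, where $\psi_0$ is a fixed Lipschitz function with $|\psi_0|\le1$ that vanishes outside $B_1$.

### Repairing the groups

For $\nu\in\mathbb Z^d$, put $\phi_\nu(t)=\prod_l\varphi(t_l/w-\nu_l)$, where $\varphi(y)=\cos(\pi y/2)1\{|y|\le1\}$. Then $\sum_\nu\phi_\nu^2=1$, and at most $2^d$ terms are nonzero at any point. Keep only those $\phi_\nu$ whose support meets $\mathcal X\setminus B_{r+2w}$. There are at most $Cw^{-d}$ of them, and they vanish on $B_r$.

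Index individuals by $a$, and call $a$ *far* if $|X_a|>r+2w$. Among the far members of its group other than $a$, let $\sigma(a)$ be the one with the largest first coordinate. We ignore ties, which form a null set. If there is no such member, call $a$ *stuck*. Write $a\sim a'$ if $a\ne a'$ and $|X_a-X_{a'}|\le2w$.

We use the following matrices.

* $\Phi=(\phi_\nu(X_a))_{a,\nu}$ and $\Gamma=\Phi\Phi^\top-\mathrm{Id}$.
* $T$ sends the unit vector $e_a$ to $-e_{\sigma(a)}$, or to $0$ if $a$ is stuck.
* $D$ is the diagonal indicator of the stuck individuals.
* $\Sigma$ is the $J\times N$ matrix that sums within groups.

Then $\Sigma(\mathrm{Id}+T)=\Sigma D$. Define
$$v_0=(\psi(X_a))_a,\qquad v_k=(\Gamma T)^kv_0,\qquad\beta=\Phi^\top T\sum_{k=0}^{m-1}v_k,\qquad\Psi=\Sigma Dv_0.$$
Thus $\Psi_j=S_j(\psi)$ if group $j$ has no far member, and $\Psi_j=0$ otherwise.

A *walk* of length $k$ is a sequence $a_0,\dots,a_k$ with $a_{l+1}\sim\sigma(a_l)$ for all $l<k$. All entries of $\Gamma$ lie in $[-1,1]$. If $a'$ is far, then $\Gamma_{a'a'}=0$, so $\Gamma_{aa'}\ne0$ implies $a\sim a'$. Hence $|v_k(a)|$ is at most the number of walks of length $k$ that start in $B_h$ and end at $a$.

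Let $\Omega_0$ be the event that

(i) every individual has fewer than $m$ neighbours under $\sim$;

(ii) no walk of length at most $m$ visits a group twice;

(iii) there is no walk of length $m$.

On $\Omega_0$, the absolute row and column sums of $\Phi$, $\Gamma$, $T$ and $\Sigma$ are bounded by a constant.

**LEMMA 1** *Suppose that the joint covariate density of any $k$ groups is at most $C^k$. Then $P(\Omega_0)\to1$, $\|\beta\|_\infty\le C$ on $\Omega_0$, and*
$$E\big[\|\Sigma(v_0+\Phi\beta)-\Psi\|^2;\Omega_0\big]=o(\Lambda).$$

*Proof* A union bound shows that (i) fails with probability at most $CN^{m+1}w^{dm}=CN^{1-m\delta}\to0$. The same bound applies to the existence of a walk of length $m$ through distinct groups, because its $m$ relations concern disjoint pairs of individuals.

If (ii) fails, there is a walk $a_0,\dots,a_k$, with $1\le k\le m$, such that $a_0,\dots,a_{k-1}$ are in distinct groups and $a_k$ is in the group of $a_0$. Write $a_l'=\sigma(a_l)$. There are at most $CN^k$ choices of all these individuals. For each choice, integrate the $k$ relations $a_l'\sim a_{l+1}$ over the covariates of $a_1,\dots,a_{k-1},a_{k-1}'$. Each relation contains exactly one of these variables, and different relations contain different ones. The probability is therefore at most $Cw^{dk}$. So (ii) fails with probability at most $C\sum_{k=1}^m(Nw^d)^k\to0$. This proves $P(\Omega_0)\to1$.

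On $\Omega_0$ we have $v_m=0$, and the $v_k$ and $\beta$ are bounded in maximum norm. Since $\Phi\Phi^\top=\mathrm{Id}+\Gamma$,
$$v_0+\Phi\beta=(\mathrm{Id}+T)\sum_{k=0}^{m-1}v_k+v_m,
\qquad\text{so}\qquad
\Sigma(v_0+\Phi\beta)-\Psi=\Sigma D\sum_{k=1}^{m-1}v_k.$$
The squared norm of the last vector is at most $C$ times the number of walks through distinct groups, of length $1\le k<m$, from $B_h$ to a stuck individual. Such a walk places $a_0$ in $B_h$, imposes $k$ relations, and places at least $n-1$ partners of $a_k$ in $B_{r+2w}$. These restrictions concern disjoint sets of individuals. The expected number of such walks of length $k$ is thus at most
$$CN^{k+1}h^dw^{dk}r^{(n-1)d}=C\Lambda N^{-k\delta}.\qquad\square$$

### Reproducing the repairs with independent groups

**LEMMA 2** *There are a joint law for $X$ and a vector $Z$ of dimension at most $Cw^{-d}$, and a nonrandom linear map $\mathcal L$, with the following properties.*

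(a) *Given $Z$, the groups are independent with a symmetric design $f^Z$. Uniformly on $\{\|Z\|_\infty\le\log N\}$, we have $\|\log(f_k^Z/f_k^0)\|_\infty\to0$ and $\|\mathcal LZ\|_\infty\le N^\delta$.*

(b) *The density of $\mathbf X_j$ given the other groups is at most $\{1+o(1)\}f^0_{n_j}$, uniformly. In particular, Lemma 1 applies.*

(c) *Given $X$, the vector $Z$ is Gaussian with covariance at most $\mathrm{Id}$. On $\Omega_0$, its mean $\bar Z$ satisfies $\|\bar Z\|_\infty\le1$ and $\|\mathcal L\bar Z-\beta\|\le1$.*

*Proof* Put $F_i=\Phi^\top T^i\Phi$ and $b_i=\Phi^\top T^iv_0$. Expanding each factor $\Gamma=\Phi\Phi^\top-\mathrm{Id}$ expresses $\beta$ as a signed sum of fewer than $2^m$ words
$$F_{i_\ell}\cdots F_{i_2}b_{i_1},\qquad1\le\ell\le m,\quad1\le i_l\le m.\tag{A1}$$
The signs and indices do not depend on $X$.

Let $\Phi_j$, $T_j$ and $v_{0j}$ be the parts of $\Phi$, $T$ and $v_0$ that belong to group $j$. They depend only on $\mathbf X_j$. For a word (A1) and $z=(z_1,\dots,z_\ell)$, set
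$$U(z,\mathbf X_j)=\|\Phi_jz_1-T_j^{i_1}v_{0j}\|^2+\sum_{l=2}^\ell\|\Phi_jz_l-T_j^{i_l}\Phi_jz_{l-1}\|^2.$$
This is symmetric in the members of the group. Moreover,
$$\sum_jU(z,\mathbf X_j)=z^\top Hz-2z^\top b+\text{const},$$
where $b=(b_{i_1},0,\dots,0)$, and $H$ is nonnegative definite and block tridiagonal with $H_{l,l-1}=-F_{i_l}$. Consequently, the last block of $(-H)^{\ell-1}b$ is the word (A1).

Let $\lambda=N^{-\delta/(2m)}$ and fix an integer $R>m+m/\delta$. Let $Z$ consist of $R$ vectors $z^{(1)},\dots,z^{(R)}$ for each word, and put
$$W(Z,\mathbf X_j)=\frac\lambda2\sum_{\text{words}}\sum_{\mu=1}^R\mu\,U(z^{(\mu)},\mathbf X_j).$$
Give $(Z,X)$ the density proportional to
$$e^{-\|Z\|^2/2}\prod_jf_{n_j}^0(\mathbf X_j)\,e^{-W(Z,\mathbf X_j)}.\tag{A2}$$
Given $Z$, the groups are independent with $f^Z_k\propto f_k^0e^{-W}$. Since $0\le W\le C\lambda(1+\|Z\|_\infty^2)$, the claim about $f^Z$ in (a) follows.

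Given $X$, the vectors $z^{(\mu)}$ are independent and Gaussian. With $\tau=\mu\lambda$, the covariance of $z^{(\mu)}$ is $(\mathrm{Id}+\tau H)^{-1}$ and its mean is
$$\tau(\mathrm{Id}+\tau H)^{-1}b=\sum_{k=1}^R\tau^k(-H)^{k-1}b+\tau^{R+1}(-H)^R(\mathrm{Id}+\tau H)^{-1}b.$$
On $\Omega_0$ we have $\|H\|\le\|H\|_\infty\le C$, $\|b\|_\infty\le C$ and $\|b\|\le C\sqrt N$. The Neumann series gives $\|\bar Z\|_\infty\le C\lambda\le1$.

We isolate the term $k=\ell$ by Richardson extrapolation. The Vandermonde system
$$\sum_{\mu=1}^Rc_\mu\mu^k=1\{k=\ell\},\qquad k=1,\dots,R,$$
has a solution. On $\Omega_0$, the conditional mean of $\lambda^{-\ell}\sum_\mu c_\mu z_\ell^{(\mu)}$ then differs from (A1) by at most $C\lambda^{R+1-m}\sqrt N=o(1)$ in Euclidean norm. Let $\mathcal LZ$ be the signed sum of these combinations over the words. This proves (c). Also $\|\mathcal LZ\|_\infty\le CN^{\delta/2}\|Z\|_\infty$, which completes (a).

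For (b), fix the groups other than $j$. Let $E'$ denote expectation under the Gaussian law for $Z$ obtained by deleting factor $j$ from (A2). The required conditional density is proportional to $f_{n_j}^0(\mathbf t)E'e^{-W(Z,\mathbf t)}$, which is at most $f_{n_j}^0(\mathbf t)$. It remains to bound its normalising constant from below.

The Cauchy–Schwarz inequality gives $\int(\sum_\nu y_\nu\phi_\nu)^2\le(2w)^d\|y\|^2$ for every vector $y$. Hence
$$\int W(Z,\mathbf t)f^0_{n_j}(\mathbf t)\,d\mathbf t\le C\lambda(1+w^d\|Z\|^2).$$
The mean $E'Z$ minimises $\|Z\|^2/2+\sum_{j'\ne j}W(Z,\mathbf X_{j'})$. Comparison with $Z=0$ gives $\|E'Z\|^2\le C\lambda N$. The covariance is at most $\mathrm{Id}$, so $E'\|Z\|^2\le Cw^{-d}$. By Jensen's inequality, the normalising constant is at least $e^{-C\lambda}$. This proves (b). $\square$

### Two testing problems

In the *conditional problem*, draw $X$ from $f^0$, and put $\beta^\pm=\beta$ and $\Omega=\Omega_0$.

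In the *cluster problem*, draw $(X,Z)$ as in Lemma 2, and put
$$Z^+=Z,\qquad Z^-=2\bar Z-Z,\qquad\beta^\pm=\mathcal LZ^\pm,\qquad\Omega=\Omega_0\cap\{\max_\pm\|Z^\pm\|_\infty\le\log N\}.$$
By Gaussian symmetry, $(X,Z^-)$ has the same law as $(X,Z^+)$. So, given $Z^\pm$, the groups are independent with design $f^{Z^\pm}$. Lemma 2(c) and a Gaussian union bound give $P(\Omega)\to1$.

In either problem, take a curve $g_0$ satisfying condition 2 and define
$$\chi^\pm=\sum_\nu\beta_\nu^\pm\phi_\nu,\qquad g^\pm=g_0\pm\varepsilon(\psi+\chi^\pm),\qquad\text{where }\varepsilon N^{\alpha/d+2\delta}\to0.\tag{A3}$$
The functions $\chi^\pm$ vanish on $B_r$. They are bounded by $C$ on $\Omega_0$ in the conditional problem, and by $CN^\delta$ on $\{\|Z^\pm\|_\infty\le\log N\}$ in the cluster problem. We use $g^\pm$ only on these events. There the Lipschitz constant of $\psi+\chi^\pm$ is at most $CN^\delta/w$, so its $\alpha$-Hölder constant is at most $CN^\delta w^{-\alpha}\le CN^{\alpha/d+2\delta}$. Thus $g^\pm-g_0$ tends to zero in both the supremum norm and the Hölder seminorm.

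Generate the responses from $g^\pm$, and let $\mathbb P^\pm$ be the joint law of all the variables given $\Omega$. The two laws differ only in the responses. We have
$$\big(S_j(g^+)-S_j(g^-)\big)_j=2\varepsilon\,\Sigma\{v_0+\Phi(\beta^++\beta^-)/2\},$$
and $(\beta^++\beta^-)/2$ equals $\beta$ or $\mathcal L\bar Z$. By Lemmas 1 and 2, this vector is $2\varepsilon(\Psi+e)$ with $E[\|e\|^2;\Omega]=o(\Lambda)$. Also $E\|\Psi\|^2\le C\Lambda$.

By Taylor's formula, the divergence between the two Bernoulli laws for group $j$ is
$$\tfrac12\{\omega_{g_0}(\mathbf X_j)+o(1)\}\{S_j(g^+)-S_j(g^-)\}^2,$$
uniformly on $\Omega$. We sum over $j$ and use the Cauchy–Schwarz inequality, together with Lemma 2(b) in the cluster problem. This gives
$$\mathrm{KL}(\mathbb P^+,\mathbb P^-)\le2\varepsilon^2\Big\{\sum_jE_{f^0}[\omega_{g_0}(\mathbf X_j)\Psi_j^2]+o(\Lambda)\Big\}\le C\varepsilon^2\Lambda.\tag{A4}$$

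## Appendix 4. Expansion of the estimator

Let $A$ be a fixed cube centred at $0$, on which condition 2 holds with an exponent $\alpha_1\in(0,1]$. Densities and weight functions take values in a fixed interval $[c,C]$. All partitions are dyadic, and all blocks contain $J'\ge J/\log N$ groups.

**LEMMA 3** *Let $M\le N^{1-\delta}$, let $\omega$ be nonrandom, and put $\bar G=EG$. Then $\|\bar G^{-1}\|_\infty\le C$. With probability at least $1-\exp(-N^{\delta/4})$,*
$$\|G-\bar G\|\le N^{-\delta/3},\qquad\|G\|_\infty+\|G^{-1}\|_\infty\le C.$$

*Proof* Write $\bar G=G_0+G_1$, where $G_0$ collects the terms that pair an individual with itself. Then $G_0$ is diagonal with diagonal entries in $[c,C]$, and the entries of $G_1$ lie in $[0,C/M]$. For a step function $y$,
$$\int_{A^k}\Big(\sum_iy(t_i)\Big)^2d\mathbf t\ge k|A|^{k-1}\int_Ay^2.$$
So the eigenvalues of $\bar G$ lie in $[c,C]$. Now
$$\bar G^{-1}=G_0^{-1}-G_0^{-1}G_1\bar G^{-1},\tag{A5}$$
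and $\|G_1\bar G^{-1}y\|_\infty\le CM^{-1/2}\|\bar G^{-1}y\|\le C\|y\|_\infty$. This proves the first claim.

The summands of $G$ are nonnegative definite with norm at most $CM/J'$. The matrix inequality in Appendix 2 therefore applies with $a,v\le CN^{-\delta}\log N$, and gives the bound on $\Delta=G-\bar G$. On that event $\|G\|+\|G^{-1}\|\le C$. Each row sum of $G$ is at most $\bar n$ times its diagonal entry, so $\|G\|_\infty+\|\Delta\|_\infty\le C$. Finally, for a fixed integer $l>3/(2\delta)$,
$$G^{-1}=\sum_{k<l}(-\bar G^{-1}\Delta)^k\bar G^{-1}+(-\bar G^{-1}\Delta)^lG^{-1}.$$
In the norm $\|\cdot\|_\infty$, the sum is bounded and the last term is at most $C\sqrt M\,N^{-l\delta/3}\le C$. $\square$

**One step.** Suppose that $\tilde g$ takes values in $[-L,-1/L]$ and uses no response from the current block. Let $\eta=\sup_A|\tilde g-g|$, and let $\bar g$ be the vector of cell averages of $g$. For a group lying in $A$,
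$$(1-Y_j^*)e^{-\xi_j^\top\tilde g}-1=\xi_j^\top(\bar g-\tilde g)+\zeta_j+O(M^{-\alpha_1/d}+\eta^2),$$
where $\zeta_j=e^{-S_j(\tilde g)}\{1-Y_j^*-e^{S_j(g)}\}$. Given $X$ and the earlier responses, the $\zeta_j$ are independent, centred and bounded. On the event of Lemma 3, (1) gives
$$\hat g=\bar g+G^{-1}\frac M{J'}\sum_j\omega_j\xi_j\zeta_j+O(M^{-\alpha_1/d}+\eta^2)\tag{A6}$$
in maximum norm. Here we used $\|(M/J')\sum_j\omega_j\xi_j\|_\infty\le\|G\|_\infty$. For a vector $y$, the coefficient of $\zeta_j$ in $y^\top\hat g$ is $u_j=(M/J')\omega_j\xi_j^\top G^{-1}y$. It satisfies
$$\sum_j\frac{u_j^2}{\omega_j}=\frac M{J'}y^\top G^{-1}y,\qquad\max_j|u_j|\le C\frac M{J'}\|y\|_\infty.\tag{A7}$$

**The pilot.** We use a fixed number of disjoint blocks of $\lceil J/\log N\rceil$ groups. In the first block, take $M\asymp N^{1/(4\bar n)}$. The expected number of groups lying entirely in any given cell is at least $cN^{3/4}/\log N$. Except with exponentially small probability, each cell therefore contains at least $N^{1/2}$ whole groups of some common size $k$. Estimate $g$ on that cell by $k^{-1}$ times the logarithm of their proportion of negative results. Truncate this estimate, and each later pilot, to $[-L,-1/L]$. Hoeffding's inequality gives $\eta\le N^{-c}$, where $c$ depends only on $\alpha_1$, $d$ and $\bar n$.

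On each further block, apply (1) with $\omega=1$ and $M\asymp N^{d/(2\alpha_1+d)}$. By (A6), (A7) and Hoeffding's inequality, the error $\eta$ is replaced by at most
$$C\eta^2+\eta_*,\qquad\eta_*=N^{-\alpha_1/(2\alpha_1+d)}\log^2N.$$
After a number of steps depending only on $\alpha_1$, $d$ and $\bar n$, we have $\eta\le2\eta_*$. More precisely, there is an event for $X$, of probability $1-O(N^{-1})$, that does not involve $g$. On it, this bound has conditional probability $1-O(N^{-1})$, uniformly in $g$.

**The final step.** Apply (1) to all remaining groups, with the largest dyadic $M\le N^{1-\delta}$. We take $\delta$ small enough that this partition refines the previous ones. Let $K$ be bounded and supported on $B_1$, and let $y$ contain the integrals of $K_h$ over the cells. Then $\sum_\nu|y_\nu|\le C$, and both $\|y\|_\infty$ and $\|y\|^2$ are at most $C/(Mh^d)$.

We have $|y^\top\bar g-\int K_hg|\le CM^{-\alpha_1/d}$ and $2\alpha_1/(2\alpha_1+d)\ge\min(\alpha_1/d,1/2)$. On the events above, the estimator $\hat\theta=y^\top\hat g$ therefore satisfies
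$$\hat\theta-\int K_hg=\sum_ju_j\zeta_j+O\big(N^{-(1-\delta)\min(\alpha_1/d,1/2)}\big),\qquad\sum_ju_j^2+\max_j|u_j|\le\frac C{Nh^d}.\tag{A8}$$

## Appendix 5. Proofs of Theorem 2.1 and Corollary 2.3

**Lower bound.** Let $\alpha<2/5$, and choose $\delta$ with $\alpha+2\delta<2/5$. In Appendix 3, take the fixed $r$ of condition 3, a twice continuously differentiable $\psi_0$, and $\varepsilon=\varepsilon_0(Nh)^{-1/2}$. Then (A3) holds and $\Lambda\asymp Nh$. On $I$ we have $g^\pm=g_0\pm\varepsilon\psi$, and $\varepsilon h^{-2}\le C\varepsilon_0$. So $g^\pm\in\mathcal G$ if the constant $\varepsilon_0$ is small.

In $\sum_jE_{f^0}[\omega_{g_0}\Psi_j^2]$, products involving two different members contribute $O(Nh^2)$. By symmetry and continuity, the remaining terms sum to $Nh\{\mathcal I(I)\int\psi_0^2+o(1)\}$. Thus (A4) gives
$$\limsup\mathrm{KL}(\mathbb P^+,\mathbb P^-)\le2\varepsilon_0^2\,\mathcal I(I)\int\psi_0^2.$$

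For a conditionally regular estimator, use the conditional problem and condition on $X$. For a cluster regular estimator, use the cluster problem and condition on $Z^\pm$; convergence along all sequences is uniform convergence over shrinking neighbourhoods. In both cases, since $P(\Omega)\to1$,
$$\sqrt{Nh}\{\hat\theta-\theta_h(g_0)\}\to_dN\Big(\pm\varepsilon_0\int K\psi_0,\ V\Big)\quad\text{under }\mathbb P^\pm.$$
Divergence does not increase on passing to a statistic, and it is lower semicontinuous. Hence
$$\frac{2\varepsilon_0^2(\int K\psi_0)^2}{V}\le2\varepsilon_0^2\,\mathcal I(I)\int\psi_0^2.$$
Letting $\psi_0\to K/\|K\|_\infty$ in $L^2$ gives $V\ge\int K^2/\mathcal I(I)$.

For $\alpha>2/5$, use the design $f^0$ and $g^\pm=g_0\pm\varepsilon\psi$. The same calculation applies with $S_j(\psi)$ in place of $\Psi_j$, and gives the bound with $\mathcal I(\mathcal X)$.

**Attainment.** In Appendix 4, take $(A,\alpha_1)=(I,1)$ if $\alpha<2/5$, and $(A,\alpha_1)=(\mathcal X,\alpha)$ if $\alpha>2/5$. For small $\delta$, the remainder in (A8) is $o(N^{-2/5})$ and $Mh\to\infty$.

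To choose the final weights, average the pilot over $\lceil\log N\rceil$ equal subintervals of $A$. Round each average to a grid of $\lceil\log N\rceil$ equally spaced points in $[-L,-1/L]$. Call the result $\check g$, and use $\omega=\omega_{\check g}$. There are at most $\exp(C\log N\log\log N)$ possible weight functions. A union bound shows that Lemma 3 holds for all of them simultaneously, on an event that does not involve $g$. Below, $\bar G$ is the matrix attached to the selected weight function, regarded as fixed.

Suppose that the design and curve converge uniformly to $(f^0,g_0)$. Condition on $X$ and the pilot responses, and work on the events of Appendix 4. Uniformly over groups in $A$, we have $\omega_j=\omega_{g_0}(\mathbf X_j)+o(1)$ and $\operatorname{Var}(\zeta_j)=\{1+o(1)\}/\omega_j$. By (A7) and Lemma 3,
$$\operatorname{Var}\Big(\sum_ju_j\zeta_j\Big)=\{1+o(1)\}\frac M{J'}y^\top\bar G^{-1}y.$$
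The entries of $G_1$ are $O(1/M)$, and both $G_0^{-1}y$ and $\bar G^{-1}y$ have bounded absolute sums. So (A5) gives $y^\top\bar G^{-1}y=y^\top G_0^{-1}y+O(1/M)$.

For cells meeting $[-h,h]$, the diagonal entries of $G_0$ are $(N|A|/J')\{\mathcal I(A)+o(1)\}$. Also $\|y\|^2=|A|\{\int K^2+o(1)\}/(Mh)$. The variance is therefore
$$\frac{\int K^2+o(1)}{Nh\,\mathcal I(A)}.$$
Since $\sqrt{Nh}\max_j|u_j|\to0$, Lindeberg's theorem gives (2). All these estimates are uniform over shrinking neighbourhoods of $(f^0,g_0)$, and the events for $X$ do not involve $g$. Both kinds of regularity follow. $\square$

**The corollary.** Here $\mathcal I(A)=|A|^{n-1}q_0^n/(1-q_0^n)$, which gives the first statement. For the second, we use a moment estimator of the Delaigle–Meister type:
$$\hat\theta=\log\hat a-\frac{n-1}n\log\hat b,\qquad\hat a=\frac{\sum_jS_j(K_h)(1-Y_j^*)}{\sum_jS_j(K_h)},\qquad\hat b=\frac1J\sum_j(1-Y_j^*).$$
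Put $q_*=\int q$ and $a=q_*^{n-1}\int K_hq$, so that $a\to q_0^n$. The variables $S_j(K_h)(1-Y_j^*-a)$ are independent, centred and $O(1/h)$. Their variance is $nh^{-1}\{q_0^n(1-q_0^n)\int K^2+o(1)\}$. The denominator of $\hat a$ is $N\{1+o_p(1)\}$. Hence $\sqrt{Nh}(\log\hat a-\log a)\to_dN(0,V_*)$.

Also $\hat b=q_*^n+O_p(N^{-1/2})$. Finally, uniform convergence of $g$ to a constant, with $|g''|\le L$, forces $g'\to0$ uniformly on $I$. So $\log\int K_he^g-\int K_hg=o(h^2)$, and (2) holds with variance $V_*$. $\square$

## Appendix 6. Proof of Theorem 2.2

**Lower bounds.** Take $g_0=-1$, and choose $\psi_0$ equal to $1$ on $B_{1/2}$. In Appendix 3, put $r=h=N^{-1/(2s+nd)}$, so that $\Lambda=h^{-2s}$. The curves $g^\pm$ are constant on $B_{h/2}$. Hence
$$|g^\pm(t)-g^\pm(0)|\le C\varepsilon(1+\|\chi^\pm\|_\infty)h^{-s}|t|^s.$$
We make the following choices.

* In the conditional problem, $f^0=f$ and $\varepsilon=\min(ch^s,N^{-\alpha/d-3\delta})$, with $c$ small.
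* In the cluster problem, $f^0$ is uniform and $\varepsilon=\min(N^{-2\delta}h^s,N^{-\alpha/d-3\delta})$.

In both cases (A3) holds and $g^\pm\in\mathcal G'$. In the second, $f^{Z^\pm}\in\mathcal F$ by Lemma 2(a). By (A4) and Pinsker's inequality, the total variation distance between $\mathbb P^+$ and $\mathbb P^-$ is at most $1/2$. The values $p^\pm(0)=1-e^{-1\pm\varepsilon}$ are nonrandom, so every estimator satisfies
$$\mathbb E^+|\hat p-p^+(0)|+\mathbb E^-|\hat p-p^-(0)|\ge\tfrac12|p^+(0)-p^-(0)|\ge c\varepsilon.$$
The corresponding maximal risk is at least $P(\Omega)$ times either term on the left. Each minimax risk is thus at least $c\varepsilon$, with its own choice of $\varepsilon$.

Next take $h=N^{-1/(2s+d)}$ and $g^\pm=-1\pm ch^s\psi$. For small $c$ these curves are in $\mathcal G'$, because $s\ge\alpha$. Under any design in $\mathcal F$, the divergence is at most $Cc^2Nh^{2s+d}\le1/2$. The same argument bounds all three risks below by $cN^{-s/(2s+d)}$.

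Since $\delta$ is arbitrary, the two bounds together give the exponent
$$\min\Big\{\frac s{2s+d},\ \max\Big(\frac\alpha d,\ \frac s{2s+nd}\Big)\Big\}=\kappa.$$
If $\alpha/d<s/(2s+nd)$, a small fixed $\delta$ gives $\mathcal R_{\rm con}(f)\ge cN^{-s/(2s+nd)}$.

**Upper bounds.** All estimators are truncated to the range allowed by condition 2. The first two bounds below apply to $E_f\sup_gE_g[\,\cdot\mid X]$, uniformly in $f\in\mathcal F$, for estimators that do not depend on $f$. They therefore bound both $\mathcal R_{\rm con}(f)$ and $\mathcal R_{\rm cl}$.

For $\alpha>0$, use (A8) with $A=\mathcal X$, $\omega=1$ and $h=N^{-1/(2s+d)}$. Choose $K$ with integral one and vanishing moments of all positive orders below $s$. Condition 5 gives $|\int K_hg-g(0)|\le Ch^s$. The risk of $1-e^{\hat\theta}$ is then at most
$$C\big\{N^{-s/(2s+d)}+N^{-(1-\delta)\min(\alpha/d,1/2)}\big\}.\tag{A9}$$

For any $\alpha$, let $k=nd$ and $h=N^{-1/(2s+k)}$. Keep the groups of size $n$ whose members all lie in $B_h$; this is weighting by a product of uniform kernels. Regress $1-Y_j^*$ by least squares on the monomials in $\mathbf X_j/h$ of degree less than $s$. By condition 5, the regression function $\exp\sum_ig(t_i)$ is within $C|\mathbf t|^s$ of such a polynomial, and its value at $0$ is $q(0)^n$.

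The Gram matrix divided by $Nh^k$ has an expectation with eigenvalues in $[c,C]$, and its entries have variance $O(1/(Nh^k))$. By Chebyshev's inequality, its eigenvalues are bounded above and below outside an event for $X$ of probability $O(h^{2s})$. Off that event, the weights of the fitted intercept have bounded absolute sum and squared sum $O(1/(Nh^k))$. The conditional bias and standard deviation are thus $O(h^s)$, uniformly in $g$. Taking the $n$th root gives risk at most
$$CN^{-s/(2s+nd)}.\tag{A10}$$

The smaller of (A9) and (A10) is at most $N^{-\kappa+o(1)}$, since $\delta$ is arbitrary. In the two outer ranges of $\alpha$ it is $O(N^{-\kappa})$.

Finally, suppose that the covariates are independent with a common density. For groups of size $n$,
$$E[1-Y_j^*\mid X_{1j}=t]=q(t)q_*^{n-1},\qquad q_*=Eq(X_{1j}).$$
Apply the same least squares argument with $X_{1j}$ as the only regressor and $k=d$. It estimates $q(0)q_*^{n-1}$ with mean absolute error $O(N^{-s/(2s+d)})$. The proportion of negative groups of size $n$ estimates $q_*^n$ with error $O(N^{-1/2})$, and $q_*\ge e^{-L}$. Hence $\mathcal R_{\rm ind}\le CN^{-s/(2s+d)}$. $\square$
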